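# Nested Clause Learning

Claude

*Autonomous unpublished manuscript*

### a Strict Depth Hierarchy for First-Order Conflict Resolution, with Nearly Tight Bounds for the Propositional Case

## Abstract

In the conflict resolution calculus **CR** of Slaney and Woltzenlogel Paleo, a clause may be learned while some decision literals remain undischarged. This paper proves that every level of the resulting nesting can save an exponential. For each $d\ge 1$ there are function-free first-order clause sets (with predicates of growing arity) that have polynomial-size refutations of nesting depth $d+1$, whereas every refutation of depth $d$ has exponentially many literals in its learned clauses alone. In the propositional case, **CR** refutations can be almost quadratically smaller than all DRUP certificates, and DRUP certificates can be almost quadratically smaller than all **CR** and resolution refutations. Neither gap can be more than quadratic. No complexity-theoretic assumptions are used.

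## 1. Introduction

A clause learned by a SAT-solver is a consequence of the input: it mentions every assumption on which it depends. Natural deduction is more liberal, since a lemma may be proved and used under assumptions that are discharged much later. The conflict resolution calculus **CR** (Slaney and Woltzenlogel Paleo 2016) brings this freedom to conflict-driven clause learning (CDCL), and its authors compare the step from resolution to **CR** with the step from Hilbert systems to natural deduction. Their completeness proof, however, discharges all decisions at every conflict. This paper determines what is gained by not doing so.

After recalling **CR** (in Section 2), we define (in Section 3) the *depth* of a refutation, which counts the learning inferences that are pending at the same time. Ordinary clause learning has depth 1. We also define the *weight* of a refutation, which counts only the literals in its learned clauses. A lower bound on weight therefore holds even if unit propagation is free.

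The main result (proved in Section 4) is that depth gives an infinite hierarchy. For every $d\ge1$ and every power of two $n\ge4$, we construct a function-free clause set, with predicates of arity $O(dn^2)$, that has a refutation of depth $d+1$ and size $O(d^2n^3\log n)$. Every refutation of depth at most $d$ has weight at least $2^{n/4}/(2n\sqrt d)$. Already the case $d=1$ shows that no procedure learning only unconditional clauses by unit propagation can polynomially simulate **CR**.

The reason is specific to first-order logic. Discharging a decision means writing down all the instances in which it has been used. Unification can make this set of instances shrink as well as grow, so a decision may be cheap to discharge in only one part of a proof. We arrange $d$ decisions for which these parts are disjoint.

Slaney and Woltzenlogel Paleo also suggested that **CR** might reduce the overhead that leads SAT-solvers to output DRUP certificates instead of resolution proofs. We settle this for worst-case proof size, up to lower-order factors. There are propositional formulas with **CR** refutations of size $O(N)$ whose DRUP certificates need $\Omega(N^2/\log^6N)$ literals (Section 5). There are also formulas with DRUP certificates of size $O(N)$ whose **CR** and resolution refutations need size $N^{2-o(1)}$ (Section 6). These bounds do not cover formats that can define new variables, such as DRAT.

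## 2. Recalling Conflict Resolution

A clause is a finite set of literals, $\bot$ is the empty clause, and $\bar\ell$ is the dual of $\ell$. Repeated literals are merged, as in Lemma 1 and Example 3 of the original paper. Input clauses are nonempty.

A **CR** derivation is a directed acyclic graph, possibly with parallel edges, in which every node leads to a single root. Each node $v$ carries a clause $c_v$. It also has a *context* $D_v$, which is determined by the derivation but is not written in it. The context consists of pairs $(\delta,\ell)$, where $\delta$ is an undischarged decision and $\ell$ is an instance of its literal. Substitutions act on the second components. There are five kinds of nodes.

- **Input:** a leaf carrying an input clause, with empty context.
- **Decision:** a leaf $\delta$ carrying an arbitrary literal $\ell$, with context $\{(\delta,\ell)\}$.
- **Unit propagation:** each incoming edge carries a substitution. The instantiated premises are $\ell_1,\dots,\ell_k$ and $\bar\ell_1\vee\dots\vee\bar\ell_k\vee\ell$, and the conclusion is $\ell$. The context is the union of the instantiated contexts of the premises.
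- **Conflict:** likewise, with instantiated premises $\ell$ and $\bar\ell$ and conclusion $\bot$.
- **Learning:** the premise is a conflict $u$. The inference *discharges* a nonempty set of the decisions occurring in $D_u$. The *learned clause* consists of all $\bar\ell$ such that $(\delta,\ell)\in D_u$ and $\delta$ is discharged. The remaining pairs form the new context.

Each decision is discharged by at most one inference. A *refutation* has root clause $\bot$ and empty root context. Its *size* is the number of edges plus the number of symbols in its clauses and substitutions.

An edge substitution combines the renaming of a premise with the unifier of the inference. Contexts thus collect the compositions of substitutions along paths, by which the original learning rule is defined. Our lower bounds allow arbitrary edge substitutions.

We use the original simulation of resolution. To resolve $c\vee\ell$ with $c'\vee\bar\ell$, decide the duals of the literals of $c\vee c'$, propagate $\ell$ and $\bar\ell$, and discharge the new decisions at the resulting conflict. The contexts of the two premises are passed on.

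## 3. Depth, Weight and Certificates

A learning inference is *pending* at a node $v$ if it discharges a decision occurring in $D_v$. The *depth* of a refutation is the largest number of inferences pending at one node. Depth does not limit the number of undischarged decisions. A refutation of depth at most 1 is *flat*; equivalently, all its learned clauses have empty contexts. The *weight* of a refutation is the total number of literals in its learned clauses.

**Example 1.** Take the input clause $\neg P(x)\vee Q(x)\vee R(x)$ and the decisions $P(x)$, $\neg Q(x)$ and $\neg R(x)$. Discharging only the last two yields $Q(x)\vee R(x)$, with $P(x)$ in its context. Two inferences are pending at this conflict. If the learned clause is then used with $x\mapsto a$ and with $x\mapsto b$, the later inference must write down both $\neg P(a)$ and $\neg P(b)$.

By *propagation* from a set $\pi$ of literals on a set of clauses we mean propositional unit propagation, with distinct atoms treated as distinct propositional variables. An inconsistent $\pi$ counts as a conflict.

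A *certificate* is a sequence of clauses ending in $\bot$ with the following property: for each of its clauses, propagation from the duals of its literals, on instances of input clauses and earlier clauses, reaches a conflict. Its weight is its number of literals. Propositional certificates are DRUP proofs with the deletions omitted.

A consistent set $\mu$ of literals *shields* a clause if it contains one of the clause's literals or leaves at least two of them unassigned. Tautologies are always shielded.

**Lemma 1.** *If $\mu$ shields every clause of a set, then propagation on that set from any $\pi\subseteq\mu$ reaches no conflict.*

*Proof.* If $\mu$ falsifies all literals of a shielded clause except possibly $\ell$, then $\ell\in\mu$. Hence propagation stays within $\mu$, and $\mu$ falsifies none of the clauses. ∎

For a node $v$, let $\pi_v$ consist of the literals in $D_v$ and the duals of the literals in $c_v$. Let $F_v$ be the clause of the duals of $\pi_v$. Thus $F_v$ is $c_v$ with its context written out.

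We call the inputs, the learning nodes and the root *stations*. The *conflict of* a learning node is its premise, and the root is its own conflict. For such a node $v$, the set $\pi_v$ consists of the literals in the context of its conflict. A *use* at $v$ is a pair $(x,\theta)$, where $x\neq v$ is a station and $\theta$ is the composition of the substitutions on a path from $x$ to the conflict of $v$ with no station in its interior. Unfolding these paths into a tree shows:

- **(U1)** For each use $(x,\theta)$, the context of the conflict of $v$ includes $D_x\theta$.
- **(U2)** Propagation from $\pi_v$ on the clauses $c_x\theta$, taken over all uses, reaches a conflict. By (U1), so does propagation on the clauses $F_x\theta$.

**Lemma 2.**

1. *The least weight of a flat refutation equals the least weight of a certificate.*
2. *A refutation of size $s$ yields a certificate of weight $2^{O(s)}$, and of weight at most $s^2$ if it is propositional.*
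3. *A propositional refutation of size $s$ yields a resolution refutation with at most $s$ steps.*

*Proof.* By (U2), the clauses $F_v$ of the learning nodes, in topological order and followed by $\bot$, form a certificate. In a flat refutation they are the learned clauses. In general a context has at most one element per path, and in the propositional case at most one per decision. This proves (2) and half of (1).

Conversely, process the clauses of a certificate in order. Decide the duals of the literals, replay the propagation and discharge all decisions used. This learns a subclause, which suffices for all later propagations. Stop when a conflict uses no decision.

For (3), replace every node $v$ by $F_v$. Decisions become tautologies, and learning inferences become repetitions. Any other inference with $k+1$ premises becomes at most $k$ resolution steps and a weakening. Tautologies and weakenings are then removed in the usual way, without adding steps. ∎

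Our hard examples are described by Horn rules $A\leftarrow B_1,\dots,B_k$, where $A$ may be $\bot$. Some predicates are *plain*, and the others are *parity* predicates. A parity atom is represented by a fixed number of *bits*, which are atoms with fresh predicates and the same arguments.

A consistent set of literals makes a parity atom *true* (respectively *false*) if it assigns all its bits and an odd (respectively even) number of them are true. Plain atoms are true or false in the usual sense. We regard $\bot$ as a plain atom that is always false. A set of literals *mentions* an atom if that atom or one of its bits occurs in it. A rule is encoded by the clauses that negate the minimal sets of literals making its body true and its head false.

## 4. The Depth Hierarchy

**Theorem 1.** *For every $d\ge1$ and every power of two $n\ge4$ there is a function-free clause set $S_{d,n}$ of size $O(d^2n^3\log n)$ such that:*

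1. *$S_{d,n}$ has a refutation of depth at most $d+1$, size $O(d^2n^3\log n)$ and weight $O(dn)$;*
2. *every refutation of $S_{d,n}$ of depth at most $d$ has weight at least $2^{n/4}/(2n\sqrt d)$.*

### 4.1 The Clause Sets

The constants are $0$ and $1$. Let $X=(X_1,\dots,X_d)$ be a tuple of $n\times n$ matrices of distinct variables, with columns numbered from $0$ to $n-1$. Put
$$q=n\log_2n+2n,\qquad m=dq+n .$$
We define $m$ *steps*. Given a bit $e$, step $h$ overwrites some entries of $X$ by the constant $0$, and the result is written $X^{h,e}$. The steps form $d$ *phases* of length $q$, followed by $n$ *masking* steps.

- The first $n\log_2n$ steps of phase $\lambda$ are indexed by pairs $(i,j)$. Step $(i,j)$ overwrites those entries in row $i$ of $X_\lambda$ whose column number has a $j$-th binary digit different from $e$.
- The last $2n$ steps of each phase overwrite nothing.
- There is one masking step for each column. It overwrites that column in all matrices if $e=0$, and nothing if $e=1$.

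Let $a_\lambda=\lambda q-2n$. After $a_\lambda$ steps, exactly one entry in each row of $X_\lambda$ has not been overwritten. The matrix $X_\lambda$ then remains unchanged until the masking steps.

For $0\le h\le m$, the predicate $T_h$ takes $d$ matrices and a *history* $w=(w_1,\dots,w_h)$ as arguments. For $1\le\lambda\le d$, the predicate $P_\lambda$ takes the history $w^{<\lambda}=(w_1,\dots,w_{(\lambda-1)q})$ and one row. Let $J$ be the tuple of all-ones matrices, and let $X_{\lambda,i}$ be row $i$ of $X_\lambda$. The rules are:
$$
\begin{array}{lll}
\text{(R0)} & \bot\leftarrow T_0(J) &\\[2pt]
\text{(R1)} & T_{h-1}(X,w)\leftarrow T_h(X^{h,0},w0),\ T_h(X^{h,1},w1) & (1\le h\le m)\\[2pt]
\text{(R2)} & T_m(X,w)\leftarrow \{P_\lambda(w^{<\lambda},X_{\lambda,i}) : \lambda\le d,\ i\le n\} &\\[2pt]
\text{(R3)} & P_\lambda(w^{<\lambda},\mathbf u)\leftarrow & (\lambda\le d,\ \mathbf u\in\{0,1\}^n\text{ with at most one }1).
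\end{array}
$$
The predicates $T_h$ with $a_d+n\le h<a_d+2n$ are parity predicates with two bits. All others are plain. The set $S_{d,n}$ is the encoding of these rules, with at most eight clauses per rule.

A $T_h$-atom has *level* $h$, and $\bot$ has level $-1$. Fix $\beta\in\{0,1\}^m$. The *successor* of $\bot$ is $T_0(J)$, and the successor of $T_{h-1}(Y,u)$ is $T_h(Y^{h,\beta_h},u\beta_h)$. The *trace* of an atom $A$ consists of $A$ and its iterated successors. If the trace ends in $T_m(Y,u)$, the *leaves* of $A$ are the atoms
$$\operatorname{leaf}_{\lambda,i}(A)=P_\lambda(u^{<\lambda},Y_{\lambda,i}).$$
Successors and leaves commute with substitutions, and all atoms on one trace have the same leaves.

The idea can be seen by letting $\beta$ vary. When $X_\lambda$ consists of variables, masking produces exponentially many $P_\lambda$-leaves, which must be kept in a context. At the beginning of phase $\lambda$, with $X_\lambda$ all ones, there are only $n+1$ of them. One phase earlier there are exponentially many again, because the leaves record the history of phase $\lambda-1$.

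### 4.2 A Short Refutation

*Proof of Theorem 1(1).* Let $U_h$ be the atom $T_h(X,w)$ in which $X_\lambda$ is replaced by the all-ones matrix whenever $(\lambda-1)q\ge h$. In the instance of (R1) with head $U_{h-1}$, both body atoms are instances of $U_h$.

For each $\lambda$, introduce one decision $\delta_\lambda$, carrying $P_\lambda$ applied to distinct variables. For $h=m,m-1,\dots,0$, we derive the one or two clauses that assert $U_h$. Their contexts will contain only pairs $(\delta_\lambda,B)$ such that $(\lambda-1)q<h$ and $B$ is a $P_\lambda$-leaf of $U_h$ for some $\beta$.

The unit $U_m$ follows from (R2) and the decisions by one propagation. To pass from $U_{h+1}$ to $U_h$, use (R1) and two instances of the clauses already derived. If both levels are plain, this takes one propagation. Otherwise it takes a constant number of simulated resolution steps. The new context consists of leaves of $U_h$.

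If $h=(\lambda-1)q$, we must also remove $\delta_\lambda$ from the context. This level is plain, and the $P_\lambda$-leaves of $U_h$ are the $n+1$ atoms $P_\lambda(w,\mathbf u)$ of (R3). Decide $\neg U_h$, obtain a conflict with $U_h$, and discharge the new decision together with $\delta_\lambda$. The learned clause is
$$U_h\vee\bigvee_{\mathbf u}\neg P_\lambda(w,\mathbf u).$$
One propagation with (R3) gives $U_h$ again, now without $\delta_\lambda$. Finally, $U_0=T_0(J)$ has an empty context and conflicts with (R0).

At any node, the pending inferences are among the $d$ that discharge $\delta_1,\dots,\delta_d$ and the one that completes the current resolution step. The weight is $O(n)+d(n+2)$. There are $O(m)$ edges and literal occurrences, each accounting for $O(dn^2)$ symbols. ∎

### 4.3 The Lower Bound

Fix a refutation of $S_{d,n}$ of weight $W<2^{n/4}/(2n\sqrt d)$. We show that its depth is at least $d+1$.

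We first attach a Horn rule to each station. Write $\Gamma\vdash A$ if the atom $A$ can be obtained from the atoms in $\Gamma$ by instances of (R0)–(R3), with the variables of $\Gamma$ treated as constants. This relation is transitive and preserved by substitutions. Call a station $v$ *proper* if $\pi_v$ is consistent. In that case, let $\Gamma_v$ be the set of atoms that $\pi_v$ makes true.

We choose a *head* $A_v$ for every proper station, in topological order. For an input, it is the head of the encoded rule. For any other proper station $v$, let $\Gamma_v^*$ be the closure of $\Gamma_v$ under the following operation:

> If $(x,\theta)$ is a use at $v$, the station $x$ is proper, all of $\Gamma_x\theta$ has been obtained, and $A_x\theta$ is plain or mentioned by $\pi_v$, then add $A_x\theta$.

Every parity atom in $\Gamma_v^*$ is mentioned by $\pi_v$.

**Lemma 3.** *The heads can be chosen so that $\pi_v$ makes $A_v$ false and $\Gamma_v\vdash A_v$, and so that $A_v\in\Gamma_v^*$ unless $v$ is an input.*

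*Proof.* This is clear for inputs. For other $v$, the induction hypothesis gives $\Gamma_v\vdash A$ for all $A\in\Gamma_v^*$. It remains to find a member of $\Gamma_v^*$ that $\pi_v$ makes false.

Suppose there is none. In particular, $\bot\notin\Gamma_v^*$. Extend $\pi_v$ to a set $\mu$ that assigns all plain atoms and both bits of each mentioned parity atom, making exactly the members of $\Gamma_v^*$ true. This is possible because a parity atom with an unassigned bit can be given either value. Leave the bits of all other parity atoms unassigned.

We claim that $\mu$ shields $F_x\theta$ for every use $(x,\theta)$. If $x$ is not proper, this clause is a tautology. If $\Gamma_x\theta\cup\{A_x\theta\}$ contains a parity atom that $\pi_v$ does not mention, its two bits give two unassigned literals. Otherwise $\mu$ assigns all these atoms. If it contained no literal of $F_x\theta$, it would make $\Gamma_x\theta$ true and $A_x\theta$ false, which the closure operation excludes. So the claim holds, and Lemma 1 contradicts (U2). ∎

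The heads do not depend on $\beta$, which we choose next. An atom *exposes* $\beta$ if, for some $n$ consecutive indices $j$, its $j$-th history argument is the constant $\beta_j$. A row is *dense* if at least $n/2$ of its entries are terms other than the constant $0$.

**Lemma 4.** *There is a $\beta$ with the following properties. In (b) and (c), $\lambda\le d$ is arbitrary and $x$ is any proper learning node whose head has a level in $[a_\lambda,m-n]$.*

- *(a) No atom mentioned by $\pi_v$, for any station $v$, exposes $\beta$.*
- *(b) If $A_x$ has an instance on the trace of $\bot$, then the $\lambda$-th matrix of $A_x$ has a dense row.*
- *(c) If row $i$ of that matrix is dense, then $\operatorname{leaf}_{\lambda,i}(A_x)$ occurs in no learned clause and is not an instance of (R3).*

*Proof.* Choose $\beta$ uniformly at random. There are at most $W$ learning nodes, and their clauses mention at most $W$ atoms.

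(a) Input clauses have at most one constant history argument per atom. Every literal of a context is eventually discharged, so the dual of one of its instances lies in a learned clause. Instances of exposing atoms are exposing. It therefore suffices to consider the atoms of learned clauses, and (a) fails with probability at most $Wm2^{-n}$.

(b) At the levels in question, the $\lambda$-th matrix on the trace of $\bot$ has one $1$ in each row, and the positions of these entries are independent and uniform. Each must be a position where $A_x$ does not have the constant $0$. If no row is dense, this has probability at most $2^{-n}$. So (b) fails with probability at most $Wd2^{-n}$.

(c) The last $n$ arguments of the leaf are obtained by masking a fixed dense row. They determine at least $n/2$ of the masking bits, so they equal any given tuple with probability at most $2^{-n/2}$. At most $W+n+1$ tuples must be avoided. So (c) fails with probability at most $Wdn(W+n+1)2^{-n/2}$.

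We have $m+d\le2dn^2$, and $W+n+1\le2nW$ for $W\ge1$. Hence the three probabilities sum to at most $4dn^2W^22^{-n/2}<1$. ∎

Fix this $\beta$. A proper station $v$ is *live* if $A_v$ is $\bot$ or a $T$-atom, and the trace of $A_v$ avoids $\Gamma_v$. Every atom on a trace is the head of exactly one rule instance. Since $\Gamma_v\vdash A_v$, it follows that:

- **(L)** If $v$ is live, every leaf of $A_v$ belongs to $\Gamma_v$ or is an instance of (R3).

**Lemma 5.** *At every live station $v$ other than an input there is a use $(x,\theta)$ such that $x$ is live and $A_x\theta$ lies on the trace of $A_v$. Moreover, if $A_v$ has level less than $a_d$, then $A_x$ has level less than $a_d+n$.*

*Proof.* We construct atoms $B_0=A_v,B_1,\dots$ of increasing level, all in $\Gamma_v^*$ and on the trace of $A_v$. As $v$ is live, $B_j\notin\Gamma_v$. So $B_j$ was first added to $\Gamma_v^*$ as $A_x\theta$, for some use $(x,\theta)$. If $x$ is live, we stop. Otherwise the trace of $A_x$ contains some $B\in\Gamma_x$, and we put $B_{j+1}=B\theta$. This atom lies on the trace of $B_j$ and was obtained before $B_j$, so its level is larger. The construction therefore ends with a live $x$.

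In each round, $\pi_x$ mentions $B$, so $B$ does not expose $\beta$. Hence the level increases by at most $n$ per round. Suppose that $A_v$ has level less than $a_d$ and that some $B_j$ has level at least $a_d+n$. The first such $B_j$ has level less than $a_d+2n$. It is then a parity atom in $\Gamma_v^*$, so $\pi_v$ mentions it. But its history arguments in positions $a_d+1,\dots,a_d+n$ are the corresponding bits of $\beta$. This contradicts Lemma 4(a). ∎

*Proof of Theorem 1(2).* The root $v_0$ is live, with head $\bot$. Repeated application of Lemma 5 gives distinct live stations $v_0,v_1,\dots$ and uses $(v_{t+1},\theta_t)$ at $v_t$. The levels of the heads do not decrease, and each head has an instance on the trace of $\bot$. The sequence ends at a live input. This input must be (R2), whose head has level $m$.

Let $f_\lambda$ be the first index at which the level is at least $a_\lambda$, and put $f=f_d$. By Lemma 5, the head of $v_f$ has level less than $a_d+n\le m-n$. In particular, $v_1,\dots,v_f$ are learning nodes.

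Fix $\lambda$. By Lemma 4(b), some row $i$ of the $\lambda$-th matrix is dense in the head of $v_{f_\lambda}$. For $f_\lambda\le t<f$, the substitution $\theta_t$ maps this row in the head of $v_{t+1}$ to the same row in the head of $v_t$, because the steps in between leave $X_\lambda$ unchanged. A row with a dense instance is dense. So the row is dense for all $t\in[f_\lambda,f]$.

Put $L_t=\operatorname{leaf}_{\lambda,i}(A_{v_t})$, so that $L_{t+1}\theta_t=L_t$. By Lemma 4(c), no $L_t$ with $f_\lambda\le t\le f$ occurs in a learned clause or is an instance of (R3). Property (L) gives $L_f\in\Gamma_{v_f}$. Since $L_f$ is plain and does not occur in $c_{v_f}$, there is a decision $\delta$ with
$$(\delta,L_f)\in D_{v_f}.$$

We follow this pair towards the root. If $(\delta,L_{t+1})\in D_{v_{t+1}}$, then by (U1) the pair $(\delta,L_t)$ is in the context of the conflict of $v_t$. Either it remains in $D_{v_t}$, or $v_t$ discharges $\delta$. The root has an empty context. So some $v_{t_\lambda}$ with $t_\lambda<f$ discharges $\delta$, and its learned clause contains $\neg L_{t_\lambda}$. By the preceding paragraph, $t_\lambda<f_\lambda$.

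If $\lambda>1$, we also have $t_\lambda\ge f_{\lambda-1}$. Otherwise the head of $v_{t_\lambda}$ would have level less than $a_{\lambda-1}$. The last $2n$ history arguments of $L_{t_\lambda}$ would then be the corresponding bits of $\beta$, contrary to Lemma 4(a). Altogether,
$$t_1<f_1\le t_2<f_2\le\dots\le t_d<f .$$
Thus $v_{t_1},\dots,v_{t_d}$ and $v_f$ are $d+1$ distinct learning inferences, all pending at the conflict of $v_f$. ∎

**Corollary 1.** *No fragment of **CR** of bounded depth polynomially simulates **CR**. Moreover, there are function-free clause sets with refutations of size $N$, for arbitrarily large $N$, such that every refutation of depth at most $N^{1/6}$ has weight $2^{\Omega(N^{1/6})}$.*

*Proof.* For the first claim, fix $d$ in Theorem 1. For the second, take $d=n$, so that $N=O(n^5\log n)$. ∎

**Corollary 2.** *Every certificate for $S_{1,n}$ has weight at least $2^{n/4}/(2n)$, although $S_{1,n}$ has a **CR** refutation of depth 2 and size $O(n^3\log n)$.*

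*Proof.* Combine Theorem 1 with Lemma 2(1). ∎

Corollary 2 applies to any procedure that obtains each new clause from an existing one by factoring and by resolving successively with existing clauses. Indeed, instantiate such a chain by its unifiers and read it backwards: it becomes a propagation from the duals of its conclusion. The clauses that the procedure learns therefore form a certificate, whatever its decisions, learning scheme and restarts may be.

## 5. Propositional Refutations Smaller than DRUP Certificates

By Lemma 2, a propositional refutation of size $s$ yields a certificate of weight at most $s^2$. This is nearly optimal, already for depth 2. Thus a **CR** refutation that records every propagation can be much smaller than every DRUP certificate, which records none.

**Theorem 2.** *For arbitrarily large $N$ there is a propositional clause set of size $O(N)$, with at most ten literals per clause, that has a refutation of depth 2 and size $O(N)$, while every certificate for it has weight $\Omega(N^2/\log^6N)$.*

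Let $L$ be large, and put $k=\lceil12\log_2L\rceil$ and $N=Lk^2$. There are variables $y_1,\dots,y_{4k}$, grouped into $2k$ pairs. There are $L$ *counters*, all of which compute their sum modulo $k+1$. Counter $\alpha$ has variables $b_{\alpha,t,u}$, for $0\le t\le4k$ and $u\in\mathbb Z_{k+1}$, and the clauses
$$b_{\alpha,0,0},\qquad b_{\alpha,t-1,u}\wedge(y_t=e)\rightarrow b_{\alpha,t,u+e}\quad(e\in\{0,1\}).$$

For each $u\in\mathbb Z_{k+1}$ there is a *grid*, with vertices $(u,j,i)$ in columns $1\le j\le3L$ and rows $i\in\mathbb Z_{2k+1}$. For $j>1$, the predecessors of $(u,j,i)$ are $(u,j-1,i)$ and $(u,j-1,i+1)$. Each vertex is a parity atom with three bits. It is the head of one rule, whose body consists of its predecessors and, if $j\le L$, the variable $b_{j,4k,u}$. The vertices $(u,3L,0)$ are called *sinks*, and each sink $v$ has a rule $\bot\leftarrow v$.

Given a column $\alpha$, a set $\Gamma$ of vertices *blocks* a vertex $v$ in a column $j\ge\alpha$ if every path from column $\alpha$ to $v$, endpoints included, meets $\Gamma$. Let $[\Gamma]$ be the set of blocked vertices. Then $[[\Gamma]]=[\Gamma]$.

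**Lemma 6.** *If $|\Gamma|\le k$ and $\Gamma$ blocks a vertex $v$ in column $j$, then $v$ is blocked by the members of $\Gamma$ that lie in its grid and in the columns from $\max(\alpha,j-2k)$ to $j$.*

*Proof.* Let $R_s$ be the set of vertices in column $j-s$ with a path to $v$ that avoids $\Gamma$. It suffices to show that $R_s$ is empty for some $s\le\min(2k,j-\alpha)$. Otherwise $j-\alpha>2k$, and $R_0,\dots,R_{2k}$ are nonempty. A nonempty proper subset of a column has more predecessors than elements. By induction, $|R_s|$ is therefore at least $s+1$ minus the number of members of $\Gamma$ in columns $j-s,\dots,j$. So $R_{2k}$ meets at least $k+1$ rows. One of them contains no member of $\Gamma$, and following it from column $\alpha$ gives a path to $v$ that avoids $\Gamma$. ∎

*Proof of Theorem 2.* **The refutation.** Put $E_{t,u}=\bigvee_\alpha\neg b_{\alpha,t,u}$. For each $u$, decide all the variables $b_{\alpha,4k,u}$. Leaving these decisions undischarged, derive the clauses asserting each vertex of grid $u$, with a constant number of resolution steps per vertex. The sink gives a conflict, at which we learn $E_{4k,u}$.

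Next derive $E_{t-1,u}$ from $E_{t,u}$ and $E_{t,u+1}$. For each $e$, decide $y_t=e$ and all $b_{\alpha,t-1,u}$, propagate to a conflict with $E_{t,u+e}$, and learn $E_{t-1,u}\vee(y_t\ne e)$. Then resolve on $y_t$. This takes size $O(L)$. Finally, $E_{0,0}$ conflicts with the input units. The total size is $O(Lk^2)$ and the depth is 2.

**A restriction.** Suppose that a certificate has weight $W<L^2/(8k^2)$. Choose $\alpha\in\{1,\dots,L\}$ and $j^*\in\{L+1,\dots,2L\}$ independently and uniformly. Vertices in columns up to $j^*$ are *left*, and the others are *right*. The columns $j^*+1,\dots,j^*+2k$ form the *window*.

Let $\rho$ make all variables of all counters other than $\alpha$ true. Let it also give a random value to one random bit of each vertex and to one random variable of each pair. A clause *survives* if $\rho$ does not satisfy it.

A clause mentioning more than $k$ vertices or more than $k$ pairs survives with probability at most $(5/6)^k\le L^{-3}$. A clause $c$ mentioning at most $k$ vertices mentions both the window and counter $\alpha$ with probability at most $(2k^2/L)(|c|/L)$. As $WL^{-3}+2k^2W/L^2<1$, we can fix the choices so that:

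> $(*)$ Every surviving clause of the certificate mentions at most $k$ vertices and at most $k$ pairs. If it mentions a vertex in the window, it mentions no variable of counter $\alpha$.

**An invariant.** Let $\Lambda$ consist of $\rho$, the counter clauses and the rules with left heads. It is satisfiable. Call a clause *local* if $\rho$ and the duals of its literals form a consistent set $\pi$ with this property: the vertices made true by $\pi$ number at most $k$, and they block either a sink or a right vertex made false by $\pi$.

Every input clause is implied by $\Lambda$ or local, but $\bot$ is neither. Let $c$ be the first clause of the certificate that is neither. Let $\pi$ consist of $\rho$ and the duals of the literals of $c$, and let $\Gamma$ be the set of vertices that $\pi$ makes true. Then $\Lambda\cup\pi$ is satisfiable, $c$ survives, and $|\Gamma|\le k$. We construct a set $\mu\supseteq\pi$ that shields all input and earlier clauses, contradicting Lemma 1.

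First assign the $y$'s, the counter variables and the bits of left vertices, in agreement with $\pi$ and so as to satisfy $\Lambda$. If $c$ mentions no vertex in the window, take any such assignment. Otherwise use $(*)$ as follows.

- Choose a grid $u^*$ that $c$ does not mention.
- At least $k$ of the $y$'s are unassigned by $\pi$. Complete the $y$'s so that their sum is $u^*$ modulo $k+1$.
- Make $b_{\alpha,t,u}$ true exactly when $y_1+\dots+y_t\equiv u$.
- Make a left vertex true exactly when it lies in grid $u^*$, in a column before $\alpha$, or in $[\Gamma]$.

This satisfies $\Lambda$, because outside grid $u^*$ the rules of column $\alpha$ have a false counter variable in their bodies. It is also compatible with $\pi$. The left vertices before column $\alpha$ or in $[\Gamma]$ are true in every model of $\Lambda\cup\pi$, so $\pi$ makes none of them false.

In both cases, complete the bits of each right vertex mentioned by $c$ so that it is true exactly when it is in $[\Gamma]$. This is possible because $c$ is not local. Every other right vertex keeps two unassigned bits. The result is $\mu$.

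Since $\mu$ assigns all variables of $\Lambda$ and satisfies $\Lambda$, it shields every clause implied by $\Lambda$. Suppose it fails to shield a local clause $c'$. Let $v$ be the blocked vertex witnessing locality, and let $\Gamma'$ be the blocking subset given by Lemma 6. Each vertex whose value is fixed by $\rho$ and the negation of $c'$ contributes two literals to $c'$, so $\mu$ must assign it and give it the same value. Hence $\mu$ makes $\Gamma'$ true, and $v$ is a sink or is false under $\mu$.

We claim that $\Gamma'\subseteq[\Gamma]$. For right members of $\Gamma'$ this holds by construction. If $\Gamma'$ has a left member, then $v$ is in the window. So $v$ is not a sink, it is assigned by $\mu$, and $c$ mentions it. The special assignment was therefore used, and $v$ is not in grid $u^*$. In such a grid, the true left vertices from column $\alpha$ onwards belong to $[\Gamma]$. This proves the claim.

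It follows that $v\in[\Gamma]$. If $v$ is a sink, then $c$ is local. Otherwise $v$ is false under $\mu$, although it lies in $[\Gamma]$. Both are impossible. Hence $W\ge L^2/(8k^2)=\Omega(N^2/\log^6N)$. ∎

## 6. DRUP Certificates Smaller than Refutations

A propositional certificate of weight $O(N)$ for a clause set of size $O(N)$ can be expanded into a flat refutation of size $O(N^2)$, because each propagation uses each clause at most once. The next theorem shows that almost all of this growth may be unavoidable, even if the refutation is unrelated to the certificate.

**Theorem 3.** *For arbitrarily large $N$ there is a propositional clause set of size $O(N)$, with $O(\log N)$ literals per clause, that has a certificate of weight $O(N)$, while every resolution refutation has $N^2/2^{O(\sqrt{\log N})}$ steps or more. The same lower bound holds for the size of propositional **CR** refutations of any depth.*

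*Proof.* Let $r\ge2$, $L=2^{r^2}$ and $N=r^22^{r^2+r}$. For $1\le t\le r$, block $t$ consists of an *address* $p_t$ of $r$ variables and *data* variables $x_{t,a}$ for $a\in\{0,1\}^r$. The *selected* variable of the block is $x_{t,p_t}$.

The first group of clauses says that the selected values have even parity. For all $a_1,\dots,a_r$ and all $e\in\{0,1\}^r$ of odd parity, it contains
$$\neg\bigwedge_{t\le r}(p_t=a_t\wedge x_{t,a_t}=e_t).$$
The second group runs $L$ copies of a parity test, one after another. It has variables $z_{j,t,u}$ for $1\le j\le L$, $0\le t\le r$ and $u\in\{0,1\}$, and the clauses
$$z_{1,0,0},\qquad z_{j,t-1,u}\wedge(p_t=a)\wedge(x_{t,a}=e)\rightarrow z_{j,t,u\oplus e},\qquad z_{j,r,0}\rightarrow z_{j+1,0,0}\ \ (j<L),\qquad\neg z_{L,r,0}.$$
Both groups have size $O(N)$.

**The certificate.** Take the decision tree that reads all addresses and then the selected variables. List, in post-order, the clauses negating the paths to its nodes. An odd leaf falsifies a clause of the first group. At an even leaf, propagation runs through the second group to a conflict. The clause of an inner node follows by propagation from those of its children. The tree has depth $r^2+r$, so the weight is $O(N)$.

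**A restriction.** Fix a resolution refutation, without loss of generality free of tautologies. Choose $j\in\{1,\dots,L\}$, the addresses and the values of all unselected data variables, independently and uniformly. Make all $z$-variables of the copies before $j$ true, and all those of the copies after $j$ false. Call this assignment $\rho$. It leaves unassigned the selected variables $\xi_1,\dots,\xi_r$ and the variables of copy $j$.

Under $\rho$, the first group becomes the set $\mathcal E$ of clauses that each exclude one odd assignment to $\xi_1,\dots,\xi_r$. The second group becomes a set $\mathcal A$ that is satisfiable under every odd assignment. So a non-tautological consequence of $\mathcal A$ in the unassigned variables that omits some $\xi_t$ must contain a $z$-variable.

Call a resolution step *critical* if $\rho$ satisfies neither premise, and the premises together contain all of $\xi_1,\dots,\xi_r$ and a variable of copy $j$. We claim that some step is critical.

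Suppose not. We show by induction that every clause not satisfied by $\rho$ has a *core*. This is a subclause in the unassigned variables that either belongs to $\mathcal E$, or follows from $\mathcal A$ and omits some $\xi_t$. Input clauses not satisfied by $\rho$ have cores. Consider a step whose conclusion is not satisfied. If $\rho$ assigns the pivot, the conclusion inherits a core from the premise whose pivot literal is false. Otherwise neither premise is satisfied, and a core not containing the pivot is again inherited.

In the remaining case both cores contain the pivot. They cannot both belong to $\mathcal E$, since they would clash on a second variable and the conclusion would be a tautology. So one contains a $z$-variable. As the step is not critical, some $\xi_t$ is missing from both. Both therefore follow from $\mathcal A$, and their resolvent is a core of the conclusion. But $\bot$ has no core, which proves the claim.

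**Counting.** Fix a step, and consider the literals of its two premises. If the step is critical, then $j$ is the first copy with a positive literal among them or the last copy with a negative one. This has probability at most $2/L$.

If the premises contain $s$ data variables of block $t$, then one of them must be selected, and $\rho$ must falsify the literals on the other $s-1$. This has probability at most $s\,2^{-r}2^{-(s-1)}\le2^{-r}$. The conditions on $j$ and on the $r$ blocks are independent, so the step is critical with probability at most $(2/L)2^{-r^2}$.

Since some step is always critical, there are at least $2^{2r^2-1}=N^2/2^{O(\sqrt{\log N})}$ steps. The bound for **CR** follows from Lemma 2(3). ∎

## 7. Related Work

The calculus **CR** and its simulation of resolution are due to Slaney and Woltzenlogel Paleo (2016). They observed that writing contexts explicitly may enlarge a given derivation exponentially. Theorem 1 concerns all refutations of a clause set, including those that keep contexts implicit up to any fixed depth. A prover based on **CR** is described by Itegulov, Slaney and Woltzenlogel Paleo (2017).

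Navarro Pérez and Voronkov (2008) showed that non-ground reasoning can be exponentially shorter than ground reasoning on function-free clauses. This motivates calculi such as SCL (Fiori and Weidenbach 2019) and ICLF (Briefs and Weidenbach 2026), which learn non-ground clauses by chains of resolution and factoring steps. In the absence of theory reasoning, their learned clauses fall under Corollary 2.

In propositional logic, assumptions are known to be cheap to eliminate. Bonet and Buss (1993) simulate nested deduction in Frege systems with almost linearly many lines. Jeřábek (2024) proves a polynomial equivalence between dag-like natural deduction and Frege systems for intuitionistic implicational logic. Theorems 1 and 2 show what changes when lines are restricted to clauses, with and without unification.

Propositional clause learning yields resolution proofs (Beame, Kautz and Sabharwal 2004). With restarts and suitable decisions, it also simulates resolution polynomially (Pipatsrisawat and Darwiche 2011; Atserias, Fichte and Thurley 2011). Vinyals et al. (2023) proved that standard learning schemes can need quadratically longer proofs than resolution. Theorem 3 concerns the opposite translation, starting from the learned clauses alone, as in the certificates of Goldberg and Novikov (2003). Järvisalo and Korhonen (2014) gave conditional, nearly quadratic time bounds for the related task of finding failed literals.

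Several of our tools are borrowed. Replacing atoms by parities is a standard way to make Horn formulas hard (see Ben-Sasson and Nordström 2011). The selection and masking of rows was suggested by pointer chasing in communication complexity (Nisan and Wigderson 1993). The counters of Section 5 force wide clauses in the manner of Thapen (2016), and Lemma 6 is a variant of the path-blocking argument of Cook (1974). Atserias, Lauria and Nordström (2016) used random restrictions of pointers to obtain polynomial lower bounds with controlled exponents, as we do in Section 6.

## 8. Conclusion

The possibility of leaving decisions undischarged is not needed for the completeness of **CR**, but it is essential to its succinctness. In first-order logic each additional level of nesting can save an exponential. In propositional logic nesting can save an almost linear factor over DRUP, while on other formulas **CR** suffers the same almost quadratic expansion as resolution.

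These are statements about the size of proofs. Contexts may be exponentially large, and we have not bounded the time needed to check an arbitrary first-order derivation or to find the short refutations. The hierarchy uses predicates of growing arity. The lower bounds also leave out rules that define new symbols, which can abbreviate sets of assumptions (Lagniez and Biere 2013).

For the design of provers, Theorem 1 identifies a choice that ordinary CDCL never makes: when to discharge a decision. The short refutations do so when its set of instances has become small. Whether a search strategy can recognize such moments efficiently is open.
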